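# $\mathbb R^{2k}$ Needs $k$-wise Interactions: The Minimal Embeddable Dimension of Pooled Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Every subset of at most $k$ out of $m$ objects can be retrieved by inner product in $\mathbb R^{2k}$ if each subset receives a freely chosen query vector. This paper asks which set encoders can produce such vectors. An encoder has *order* $r$ if it is a sum of arbitrary terms, each depending on at most $r$ answer objects. We prove a sharp threshold. For fixed $k$, the minimal dimension is $\Theta(\log m)$ at every order $r<k$, and it drops to $2k$ at order $k$. The lower bound assumes nothing about margins, norms, or precision. It implies that attention pooling needs at least $k$ heads to reach a dimension independent of $m$, and we show that $4k^2$ heads reach $2k$. Max pooling lies in between, at $\Theta(\log\log m)$ for $k\ge3$. When scores must approximate the relevance labels, we determine the dimension to be $k^2/r^2$, up to factors polylogarithmic in $m$, for all $r\le k^{1/3}$ and $m\ge C_0k^4$.

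## 1. Introduction

A single-vector retriever stores object vectors $x_1,\dots,x_m\in\mathbb R^d$. It retrieves an answer set $S$ if the query vector $q_S$ scores every member of $S$ above every other object. Wang et al. (2026) call the least dimension that supports all answer sets of size at most $k$ the Minimal Embeddable Dimension (MED). They show that it equals $2k$ for inner products when $m>2k$.

Their paper contains two very different query maps. The optimal one multiplies $k$ quadratic polynomials, one per answer object. The simple one takes the centroid of the answer objects and uses $O(k^2\log m)$ dimensions. They remark that neural set encoders lie between centroids and free queries, and leave that regime unformalized. We study it through the following question.

> **How many answer objects must interact inside the query encoder before the embedding dimension stops depending on the number of objects?**

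Our encoders are given the answer set itself and may memorize the corpus. The lower bounds therefore concern representation, and no amount of training removes them. We make three points.

**All $k$ objects must interact.** Let $\mathrm{MED}_r$ be the minimal dimension at order $r$. For $1\le r<k$ and $m\ge C_0k^4$,

$$
\frac{k-r}{8r\log(48r)}\,\log m\;\le\;\mathrm{MED}_r(m,k)\;\le\;O\!\left(\frac{k^2}{r}\log m\right).
$$

Thus even a free table of vectors for all $(k-1)$-subsets has the same growth in $m$ as the centroid. For $r\ge2$, the only earlier lower bound we know is $2k$.

**Common pooling rules fall into three regimes.** For fixed $k\ge3$, the minimal dimensions are as follows.

| Query encoder | Minimal dimension |
|---|---|
| Sum or mean pooling; any order below $k$; fewer than $k$ attention heads | $\Theta(\log m)$ |
| Max pooling | $\Theta(\log\log m)$ |
| Order $k$; $4k^2$ attention heads; sum pooling with sorted positions | $2k$ |

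**With calibrated scores, order $r$ saves a factor $r^2$.** The Gaussian centroid construction puts every score within $1/4$ of its $0/1$ label. Under this requirement, order $r$ needs $\Omega(k^2/r^2)$ dimensions, and $O(k^2\log^3m/r^2)$ suffice when $r\le k^{1/3}$. This extends the quadratic barrier for linear encoders (Garg et al., 2026) to a nearly tight tradeoff for nonlinear ones.

The geometry of $\mathbb R^{2k}$ is large enough for top-$k$ retrieval, but broad classes of encoders cannot use it.

## 2. Minimal Embeddable Dimension at Order $r$

Objects are indexed by $[m]$, and $2\le k<m/2$. We write $1_S$ for the indicator vector of $S$, and $X$ for the $m\times d$ matrix with rows $x_j$. Logarithms are natural unless a base is shown. Constants are universal unless a subscript indicates otherwise, and $C_0$ is a sufficiently large constant.

### 2.1 Interaction order

**Definition 2.1 (Order).** An encoder assigns a vector $q_S\in\mathbb R^d$ to each $S\subseteq[m]$ with $|S|\le k$. It has *order $r$* if there are vectors $u_T\in\mathbb R^d$ such that

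$$
q_S=\sum_{T\subseteq S,\ |T|\le r}u_T .
$$

Equivalently, $q_S$ is a polynomial of degree at most $r$ in $1_S$.

Sum pooling has order one. A Deep Sets encoder $\rho(\sum_{i\in S}\phi(i))$ with a polynomial readout $\rho$ of degree $r$ has order $r$, whatever its hidden width. On sets of a fixed size, $r$-ary Janossy pooling with a linear readout also has order $r$ (Zaheer et al., 2017; Murphy et al., 2019).

**Definition 2.2 (Order-$r$ MED).** An encoder *retrieves* $S$ if

$$
\langle q_S,x_i\rangle>\langle q_S,x_j\rangle\qquad\text{for all }i\in S,\ j\notin S .
$$

$\mathrm{MED}_r(m,k)$ is the least $d$ for which some object vectors and some order-$r$ encoder retrieve every $S$ with $1\le|S|\le k$.

For a set function $w$, put $\widehat w_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}w_U$. Möbius inversion gives $w_S=\sum_{T\subseteq S}\widehat w_T$, so every encoder has order $k$. Proposition A.2 of Wang et al. (2026) therefore says that

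$$
\mathrm{MED}_k(m,k)=2k,
$$

and that no encoder of any kind works below dimension $2k$.

*Remark 2.3 (Other scores).* Euclidean or cosine scoring changes $\mathrm{MED}_r$ by at most one. Euclidean ranking by $q$ is inner-product ranking of $(x_j,\|x_j\|^2)$ by $(2q,-1)$. Conversely, multiplying all queries by a large constant turns an inner-product witness into a Euclidean one. For cosine scores, normalize the objects in one direction. In the other, append a coordinate that equalizes the object norms and is zero on queries. Each of these maps preserves the order.

### 2.2 Calibrated MED

**Definition 2.4 (Calibrated MED).** $\mathrm{CMED}_r(m,k)$ is the least $d$ for which some $X$ and some order-$r$ encoder satisfy

$$
\|Xq_S-1_S\|_\infty\le \tfrac14\qquad\text{whenever }0\le|S|\le k .
$$

Calibration implies retrieval, so $\mathrm{MED}_r\le\mathrm{CMED}_r$.

## 3. Exact MED: a Threshold at Order $k$

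### 3.1 Lower bound

**Theorem 3.1.** *Let $1\le r<k$ and $m\ge C_0k^4$. If an order-$r$ encoder in $\mathbb R^d$ retrieves every set of size exactly $k$, then*

$$
d\ge\frac{k-r}{8r\log(48r)}\,\log m .
$$

Only one set size is used, so the theorem also covers terms $u_T$ that depend on $|S|$, as in mean pooling.

The proof fixes part of the answer set and takes the convex hull of the queries obtained by varying the rest. Correct retrieval makes these hulls interior-disjoint. Low order makes each of them large. Comparing volumes then bounds their number.

Projecting all vectors onto the span of $\{q_S:|S|=k\}$ preserves the relevant scores, so we assume that this span is $\mathbb R^d$. We also assume $d\le k\log m$, since otherwise there is nothing to prove. Set

$$
b=\max\{1,\lfloor k/(2r)\rfloor\},\qquad s=k-rb .
$$

Checking the cases $k<2r$ and $k\ge2r$ gives

$$
s\ge (k-r)/2>0,\qquad \lceil s/b\rceil\le4r. \tag{1}
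$$

For $B\subseteq[m]$, a *$t$-difference in $B$* is a vector

$$
\sum_{\sigma\in\{0,1\}^t}(-1)^{\sigma_1+\dots+\sigma_t}\;q_{\,Y\cup U_1^{\sigma_1}\cup\dots\cup U_t^{\sigma_t}} . \tag{2}
$$

Here $Y,U_1^0,U_1^1,\dots,U_t^0,U_t^1$ are pairwise disjoint subsets of $B$ with $1\le|U_p^0|=|U_p^1|\le b$ and $|Y|+\sum_p|U_p^0|=k$. A $0$-difference is a query vector, and every difference involves at most $2k$ objects.

Let $K_t(B)$ be the convex hull of $0$, the $t$-differences in $B$, and their negatives. If $t=r+1$, every $T$ with $|T|\le r$ misses some $U_p^0\cup U_p^1$. Toggling $\sigma_p$ then cancels $u_T$ in (2). Hence

$$
K_{r+1}(B)=\{0\}. \tag{3}
$$

We first find a large block of objects whose addition changes none of these bodies by much.

**Lemma 3.2 (A stable block).** *There are disjoint $A,B\subseteq[m]$ and finite sets $Z_0,\dots,Z_r\subset\mathbb R^d$ such that $|A|\ge k\sqrt m$, the body $K_0(B)$ has positive volume, and*

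$$
K_t(A\cup B)\subseteq Z_t+K_t(B)\quad(0\le t\le r),\qquad \prod_{t=0}^r|Z_t|\le6^{d(r+1)} .
$$

*Proof.* Let $V_t$ be the span of $K_t([m])$. Let $\mathrm{vol}_t$ be volume in $V_t$, with value $1$ if $V_t=\{0\}$. For each $t\le r$, choose a basis of $V_t$ consisting of $t$-differences and having the largest absolute determinant. By Cramer's rule, every $t$-difference has coordinates in $[-1,1]$ in this basis. If $B_0$ is the set of objects involved in these bases, then

$$
|B_0|\le2k(r+1)d\le2k^3\log m\le m/2,\qquad K_t([m])\subseteq d\,K_t(B_0).
$$

Put $n=\lceil\log_2m\rceil$. Build a chain $B_0\subset B_1\subset\dots\subset B_n$ by adding $\lfloor m/(2n)\rfloor\ge k\sqrt m$ objects at each step. The last inequality and the bound on $|B_0|$ use $m\ge C_0k^4$.

Along the whole chain, $\prod_{t\le r}\mathrm{vol}_tK_t(B_i)$ grows by a factor of at most $d^{\,d(r+1)}\le2^{nd(r+1)}$. At some step it therefore grows by a factor of at most $2^{d(r+1)}$. Write that step as $B\subset A\cup B$.

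Choose a maximal set $Z_t\subseteq K_t(A\cup B)$ in which differences of distinct points lie outside $K_t(B)$. Maximality gives the required covering. The sets $z+\frac12K_t(B)$, for $z\in Z_t$, are disjoint and lie in $\frac32K_t(A\cup B)$. Thus

$$
|Z_t|\le3^d\,\frac{\mathrm{vol}_tK_t(A\cup B)}{\mathrm{vol}_tK_t(B)} .
$$

Multiplying over $t$ proves the bound. Finally, $K_0(B)\supseteq K_0(B_0)$ has positive volume because $V_0=\mathbb R^d$. ∎

For $R\subseteq A$ with $|R|=s$, define

$$
P_R=\mathrm{conv}\big(\{0\}\cup\{q_{R\cup T}:T\subseteq B,\ |T|=k-s\}\big),\qquad D_R=P_R-P_R .
$$

**Lemma 3.3 (Each hull is large).** *For every such $R$,*

$$
\mathrm{vol}\,K_0(A\cup B)\le(48r)^{2rd}\,\mathrm{vol}\,P_R .
$$

*Proof.* Take a $t$-difference in $B$ with $t\le r$. Its set $Y$ has at least $k-rb=s$ elements. Replace $s$ of them by the elements of $R$, in batches of size at most $b$. By (1), at most $4r$ batches are needed.

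Each batch changes the vector (2) by a $(t+1)$-difference in $A\cup B$. The final vector is a signed sum of $2^t$ generators of $P_R$. Since $0\in P_R$, both $P_R$ and $-P_R$ lie in $D_R$. Hence

$$
K_t(B)\subseteq2^tD_R+4r\,K_{t+1}(A\cup B).
$$

Combining this with Lemma 3.2 gives

$$
K_t(A\cup B)\subseteq Z_t+2^tD_R+4r\,K_{t+1}(A\cup B).
$$

Apply this for $t=0,\dots,r$. The last remainder vanishes by (3), and $\sum_{t\le r}(8r)^t\le2(8r)^r$. Therefore

$$
K_0(A\cup B)\subseteq\sum_{t=0}^r(4r)^tZ_t\;+\;2(8r)^rD_R .
$$

In particular $D_R$, and hence $P_R$, is full-dimensional. The inequality of Rogers and Shephard (1957) states that $\mathrm{vol}(P-P)\le\binom{2d}{d}\mathrm{vol}\,P\le4^d\,\mathrm{vol}\,P$ for every convex body $P\subset\mathbb R^d$. Consequently,

$$
\frac{\mathrm{vol}\,K_0(A\cup B)}{\mathrm{vol}\,P_R}\le6^{d(r+1)}\,2^d(8r)^{rd}\,4^d=\big(48\,(48r)^r\big)^d\le(48r)^{2rd}. \qquad∎
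$$

*Proof of Theorem 3.1.* Let $R\ne R'$ be $s$-subsets of $A$, and pick $i\in R\setminus R'$ and $j\in R'\setminus R$. Neither object lies in $B$. By correct retrieval, the functional $\langle\cdot,x_i-x_j\rangle$ is positive on every generator $q_{R\cup T}$ and negative on every generator $q_{R'\cup T}$. So $P_R$ and $P_{R'}$ have disjoint interiors.

All of these bodies lie in $K_0(A\cup B)$. Lemma 3.3 gives

$$
m^{s/2}\le\Big(\frac{|A|}{s}\Big)^s\le\binom{|A|}{s}\le(48r)^{2rd}.
$$

Take logarithms and use $s\ge(k-r)/2$. ∎

### 3.2 Upper bound

The construction solves the problem accurately for sets of size at most $r$, and averages those solutions over random subsets of the answer set.

**Theorem 3.4.** *For $1\le r\le k$,*

$$
\mathrm{MED}_r(m,k)\le\mathrm{CMED}_r(m,k)\le O(k^2\log m/r).
$$

*Proof.* We use the width theorem of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le d<m$, it gives a $d$-dimensional subspace of $\mathbb R^m$ whose $\ell_\infty$ distance from every $y$ is at most $C\|y\|_2\sqrt{\log(em/d)/d}$. For $d\ge m$ we use all of $\mathbb R^m$.

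Put $\rho=r/(4ek)$ and $\delta=\rho/8$. For some $d=O(r\log m/\delta^2)=O(k^2\log m/r)$, we obtain $X$ and vectors $w_T$, for $|T|\le r$, such that

$$
Xw_T=1_T+\varepsilon_T,\qquad\|\varepsilon_T\|_\infty\le\delta .
$$

Set $\varepsilon_T=0$ for $|T|>r$. Define the encoder by $u_T=\rho^{|T|-1}\widehat w_T$ for $|T|\le r$. The Möbius transform of $T\mapsto1_T$ is supported on singletons, so

$$
Xq_S-1_S=\frac1\rho\sum_{T\subseteq S,\ |T|\le r}\rho^{|T|}\,\widehat\varepsilon_T .
$$

Without the restriction $|T|\le r$, the sum equals $\mathbb E\,\varepsilon_Z$, where $Z$ keeps each element of $S$ independently with probability $\rho$. That expectation has norm at most $\delta$. The omitted terms have total norm at most

$$
\delta\sum_{t>r}\binom kt(2\rho)^t\le\delta\sum_{t>r}\Big(\frac{2ek\rho}{t}\Big)^t\le\delta\sum_{t>r}2^{-t}\le\delta .
$$

Hence $\|Xq_S-1_S\|_\infty\le2\delta/\rho=1/4$. ∎

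**Corollary 3.5 (Order threshold).** *For fixed $k$ and $m\to\infty$, we have $\mathrm{MED}_r(m,k)=\Theta_k(\log m)$ for every $1\le r<k$, whereas $\mathrm{MED}_k(m,k)=2k$.*

## 4. Pooled Queries: Attention, Maxima, and Sorting

### 4.1 Attention pooling

An *attention-pooling head* is a map

$$
S\longmapsto\frac{w_0v_0+\sum_{i\in S}w_iv_i}{w_0+\sum_{i\in S}w_i},\qquad w_0\ge0,\quad w_1,\dots,w_m>0,\quad v_i\in\mathbb R^d .
$$

This is softmax attention from one learned seed vector. Index $0$ is an optional token that is always present. An $h$-head encoder is a sum of $h$ heads. An output projection can be absorbed into the values, so the internal width of a head is unrestricted.

**Theorem 4.1.** *For $1\le h<k$, the minimal dimension of an $h$-head encoder is $\Theta_k(\log m)$. With $4k^2$ heads it is $2k$.*

*Proof.* Multiply an $h$-head encoder by the product of its positive denominators. This preserves every ranking and produces a polynomial of degree at most $h$ in $1_S$. Theorem 3.1 gives the lower bound. One uniform head computes the centroid, which works in dimension $O(k^2\log m)$ (Wang et al., 2026).

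For the second claim we approximate a version of their squared-polynomial query. Write

$$
Q_S(y)=\prod_{i\in S}(1+iy)^2=1+\sum_{p=1}^{2k}c_py^p,
$$

and set $q^*_S=(c_p)_{p=1}^{2k}$ and $x_j=-\big((-1/j)^p\big)_{p=1}^{2k}$. The score $\langle q_S^*,x_j\rangle=1-Q_S(-1/j)$ equals $1$ on $S$ and is smaller elsewhere.

Fix $m$ and $k$, on which the implied constants below may depend, and let $\eta\downarrow0$. For $1\le a\le2k$, put

$$
L_a(S)=\log Q_S(a\eta)=\sum_{i\in S}2\log(1+ia\eta)=O(\eta).
$$

Inverting the matrix $((a\eta)^p)_{a,p=1}^{2k}$ gives

$$
q_S^*=\sum_{a=1}^{2k}\big(e^{L_a(S)}-1\big)\,g_a,
$$

where the vectors $g_a$ do not depend on $S$ and have norm $O(\eta^{-2k})$. Matching Taylor coefficients is a Vandermonde system in the nodes $0,-1,\dots,-2k$, so there are reals $\alpha_0,\dots,\alpha_{2k}$ with

$$
\sum_{b=0}^{2k}\frac{\alpha_b}{1+bL}=e^L-1+O(L^{2k+1}).
$$

It follows that

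$$
\sum_{a=1}^{2k}\sum_{b=0}^{2k}\frac{\alpha_b\,g_a}{1+bL_a(S)}=q_S^*+O(\eta).
$$

Each term with $b\ge1$ is a head, with $w_0=1$, $v_0=\alpha_bg_a$, $w_i=2b\log(1+ia\eta)$, and $v_i=0$. The terms with $b=0$ sum to a constant vector, which we add to all values of one head. This uses $4k^2$ heads. Retrieval consists of finitely many strict inequalities, so it holds for small $\eta$. ∎

### 4.2 Max pooling

A *max-pooling encoder* has the form $q_S=\max_{i\in S}u_i$, taken coordinatewise, with $u_i\in\mathbb R^d$.

**Theorem 4.2.** *For fixed $k\ge3$, the minimal dimension of a max-pooling encoder is $\Theta_k(\log\log m)$.*

*Proof.* By the Erdős–Szekeres theorem, a real sequence of length greater than $n^2$ has a weakly monotone subsequence of length greater than $n$. Suppose $m>3^{2^d}$. Applying the theorem to each coordinate gives objects $i_1,i_2,i_3,i_4$ along which every coordinate of $u$ is monotone. Then $\{i_1,i_2,i_4\}$ and $\{i_1,i_3,i_4\}$ have the same query, but they require opposite rankings of $i_2$ and $i_3$. Hence $d\ge\log_2\log_3m$.

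For the upper bound, Spencer (1971) gives $d=O_k(\log\log m)$ permutations $\pi_1,\dots,\pi_d$ of $[m]$ such that every element of every $(k+1)$-set is the largest of that set under some $\pi_a$. Put

$$
x_j=\big((d+1)^{\pi_a(j)}\big)_{a\le d},\qquad u_i=\big(-(d+1)^{-\pi_a(i)}\big)_{a\le d}.
$$

The score of $j$ is $-\sum_a(d+1)^{\pi_a(j)-\max_{i\in S}\pi_a(i)}$. It is at least $-d$ for $j\in S$ and at most $-(d+1)$ for $j\notin S$. ∎

### 4.3 Sorted positions

In Theorem 3.1, the term $u_T$ does not know where $T$ sits within $S$. Supplying that information removes the obstruction.

**Proposition 4.3.** *There are vectors $x_j,u_{a,i}\in\mathbb R^{2k}$ such that $q_S=\sum_{a=1}^nu_{a,i_a}$ retrieves every $S=\{i_1<\dots<i_n\}$ with $1\le n\le k$.*

*Proof.* Recursively set $H_a=1+\sum_{b<a}H_bM_b^{2m}$ and $M_a=4kH_a$. Let the $a$th pair of coordinates of $x_j$ be $(M_a^j,M_a^{2j})$. Let $u_{a,i}$ equal $H_a(2M_a^{-i},-M_a^{-2i})$ in that pair and zero elsewhere.

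Position $a$ contributes $H_a(2y-y^2)$ to the score of $j$, where $y=M_a^{j-i_a}$. This contribution lies in $[0,1/(2k)]$ if $j<i_a$, equals $H_a$ if $j=i_a$, and lies in $[-H_aM_a^{2m},0]$ if $j>i_a$. An object outside $S$ therefore scores at most $1/2$. The object $i_a$ scores at least $H_a-\sum_{b<a}H_bM_b^{2m}=1$. ∎

## 5. Calibrated MED: Order Regimes

We now turn from the dependence on $m$ to the dependence on $k$ and $r$.

### 5.1 Lower bounds

**Theorem 5.1.** *Let $1\le r\le k$ and $m\ge C_0k^4$. Then*

$$
\mathrm{CMED}_r(m,k)=\Omega(k^2/r^2).
$$

*If $2r^2<k$, then also $\mathrm{CMED}_r(m,k)=\Omega\big(k^2\log m/(r^4\log k)\big)$.*

*Proof.* Extend the scores to the multilinear map $F(z)=\sum_{|T|\le r}Xu_T\prod_{i\in T}z_i$, and put $f_j(z)=F_j(z)-z_j$. Every Jacobian of $F$ has rank at most $d$. We find one with large trace and small Frobenius norm.

*Fractional inputs.* Calibration says that $|f_j|\le1/4$ on Boolean vectors of weight at most $k$. By Möbius inversion, the coefficient of the monomial indexed by $T$ has absolute value at most $2^{|T|}/4$. Hence $|f_j(z)|\le3^{|z|}/4$ for every Boolean $z$, where $|z|$ is its weight.

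Let $p\in[0,1]^m$ satisfy $\sum_ip_i\le k/50$, and let $Z$ have independent Bernoulli coordinates with means $p_i$. Since $k\ge2$,

$$
\mathbb E\big[3^{|Z|+1}\,1_{\{|Z|\ge k\}}\big]\le3^{1-k}\,\mathbb E\,9^{|Z|}\le3^{1-k}e^{8k/50}\le\tfrac12 .
$$

Thus $\mathbb E|f_j(Z')|\le3/8$ when $Z'$ is $Z$, or is $Z$ with one coordinate overwritten by $0$ or $1$. Multilinearity gives

$$
|f_j(p)|\le\tfrac38,\qquad|\partial_if_j(p)|\le\tfrac34 . \tag{4}
$$

*Gradients.* Let $\lambda=k/200$, let $p^0=(\lambda/m,\dots,\lambda/m)$, and put $g_j=\nabla f_j(p^0)$. Suppose $\|g_j\|_2^2\ge k$. By (4), the unit vector $\xi=g_j/\|g_j\|_2$ satisfies $\xi_i^2\le1/k$. Consider the curve

$$
p_i(t)=\lambda\,(m^{-1/2}+t\xi_i)^2,\qquad -1\le t\le1 .
$$

It satisfies $0\le p_i(t)\le2\lambda(1/m+1/k)\le1$ and $\sum_ip_i(t)\le4\lambda=k/50$. So $f_j(p(t))$ is a polynomial of degree at most $2r$, bounded by $3/8$ on $[-1,1]$. Its derivative at zero is $2\lambda m^{-1/2}\|g_j\|_2$.

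Bernstein's inequality, $|P'(0)|\le\deg(P)\max_{[-1,1]}|P|$, gives $\|g_j\|_2\le75r\sqrt m/k$. In every case, therefore,

$$
\|g_j\|_2^2\le k+75^2r^2m/k^2 .
$$

*Rank.* The Jacobian $J$ of $F$ at $p^0$ is the identity plus the matrix with rows $g_j$. By (4), $\operatorname{tr}J\ge m/4$. Since $m\ge k^3$, we also have $\|J\|_F^2=O(r^2m^2/k^2)$. Hence

$$
d\ge\operatorname{rank}J\ge(\operatorname{tr}J)^2/\|J\|_F^2=\Omega(k^2/r^2).
$$

The second bound is proved in Appendix A.1. ∎

### 5.2 Upper bounds

Averaging saved a factor $r$ in Theorem 3.4. Cancelling interference saves nearly the full factor $r^2$.

**Theorem 5.2.** *For $1\le r\le k$,*

$$
\mathrm{CMED}_r(m,k)=O\!\left(\frac{k^2\log^3m}{r^2}+k^{4/3}\log m\right).
$$

*Proof sketch.* Start with sum pooling of Gaussian vectors in a dimension too small for it to be calibrated. For each answer set, only a few objects have a large score error. A polynomial threshold detects these objects, and we subtract their vectors with the errors as coefficients. The correction has small $\ell_1$ norm, so it creates little new error. Appendix A.2 gives the full proof.

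The calibration hypothesis in Theorem 5.1 is necessary. Exact retrieval permits overcorrection, and a constant order can exploit this.

**Proposition 5.3.** *Let $p$ be a positive integer with $2p+1\le k$ and $m\le k^p$. Then*

$$
\mathrm{MED}_{2p+1}(m,k)=O\big(k^{2-2/(2p+1)}\log m\big).
$$

*Proof.* See Appendix A.3.

For example, at $m=k^5$ and order $11$, exact retrieval is possible in $O(k^{20/11}\log k)$ dimensions, while calibrated retrieval needs $\Omega(k^2)$.

### 5.3 Regime summary

For $m\ge C_0k^4$, the bounds give the following picture.

- **Fixed $r$ and large $k$:** $\mathrm{CMED}_r$ is $k^2\log m$ up to a factor $O_r(\log k)$. The Gaussian centroid witness is nearly optimal among all calibrated encoders of bounded order.
- **$r\le k^{1/3}$:** $\mathrm{CMED}_r$ is $k^2/r^2$ up to a factor $O(\log^3m)$.
- **$r=\Theta(k)$:** calibrated retrieval is possible in $O(k\log m)$ dimensions.

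## 6. Related Theoretical Works

**Free queries.** The polynomial construction behind dimension $2k$ goes back to neighborly polytopes and to Alon, Frankl and Rödl (1985). Weller et al. (2026) obtain logarithmic lower bounds from a margin requirement. Bangachev et al. (2026) show that dimension $\Theta(k\log(m/k))$ is necessary and sufficient for margins of optimal order. These works place no restriction on the query map. Theorem 3.1 shows that every fixed order $r<k$ already costs $\Omega_r(k\log m)$ with no margin. Wikum et al. (2026) construct tasks whose query encoders are representable but hard to learn, which is a different obstruction from ours.

**Order one.** For Euclidean scores and $k=2$, centroid retrieval says that every angle spanned by the objects is acute. The volume bound of Danzer and Grünbaum (1962) for such sets is the ancestor of our packing argument. Their bodies are copies of one another. At higher order our bodies have different shapes, and Lemmas 3.2 and 3.3 supply the missing comparison.

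The closest quantitative work is by Garg, Kleinberg and Peng (2026). They prove bounds $\Omega(k^2\log(m/k)/\log k)$ and $O(k^2\log m)$ for linear encoding and linear readout of sparse features, including a lower bound for thresholded binary features. Appendix A.1 applies their argument to the linear part of a nonlinear encoder.

**Set encoders and attention.** Syed, Nambiar and Siegel (2026) bound the latent width that Janossy pooling needs for universality with a general readout. We allow unlimited latent width and bound the dimension of the object index. Clearing attention denominators to obtain a low-degree polynomial is a known device; see Hsu and Xu (2026) and Rajaraman, Sundaram and Tesfaye (2026). Opazo (2026) combines it with alternating sums to bound the feature rank of kernel attention.

**Other borrowed ideas.** Both halves of Theorem 4.2 adapt the classical theory of suitable permutations (Spencer, 1971). Sarangi et al. (2025) use similar order arguments for set containment. Our use of Bernstein's inequality is in the spirit of the polynomial method for approximate counting (Nayak and Wu, 1999). The correction in Theorem 5.2 resembles one step of iterative thresholding in compressed sensing.

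## 7. Conclusion

Among encoders of a given interaction order, exact top-$k$ retrieval in a dimension independent of the corpus size is possible precisely when the order is at least $k$. Below that order, and with fewer than $k$ attention-pooling heads, the dimension is logarithmic. Maxima and sorted positions avoid the logarithmic bound, although the constructions in Section 4 use very large numerical ranges and establish representability only.

Three quantitative gaps remain. Our exact bounds differ by a factor polynomial in $k$. The least number of heads giving bounded dimension lies between $k$ and $4k^2$. The calibrated tradeoff is not determined throughout the range $r>k^{1/3}$.

## Appendix A. Additional Proofs

### A.1 The second bound in Theorem 5.1

Let $J_{ji}=\langle x_j,u_{\{i\}}\rangle$, the Jacobian of $F$ at zero. Calibration at $\emptyset$ and $\{j\}$ gives $J_{jj}\ge1/2$.

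Suppose $|S|\le k$ and $j\notin S$. For $t\in[0,1]$, the value $F_j(t1_S)$ is an average of scores of $j$ over subsets of $S$, so its absolute value is at most $1/4$. Markov's inequality, $|P'(0)|\le2\deg(P)^2\max_{[0,1]}|P|$, gives

$$
\Big|\sum_{i\in S}J_{ji}\Big|\le r^2/2 .
$$

Each row therefore has at most $2(k-1)$ off-diagonal entries of absolute value above $r^2/(2k)$. The graph joining the indices of these entries has average degree at most $4(k-1)$. By Turán's theorem, it has an independent set of size $n\ge m/(4k)$. After scaling rows, the corresponding principal submatrix has unit diagonal and off-diagonal entries bounded in absolute value by $\epsilon=r^2/k$.

Alon (2003, Theorem 9.3) shows that such a matrix has rank $\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$ whenever $n^{-1/2}<\epsilon<1/2$. These conditions hold here, and $n\ge\sqrt m$. The bound follows. ∎

### A.2 Proof of Theorem 5.2

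Let $X$ have independent $N(0,1/d)$ entries, and put $E=XX^\top-I$. We use the restricted isometry theorem (Foucart and Rauhut, 2013, Theorem 9.2). If $0<\delta<1$ and $d\ge Cn\log m/\delta^2$, then with probability at least $0.9$ every principal submatrix of $E$ of size at most $n$ has operator norm at most $\delta$.

Given $0<M<\sqrt k$, apply this with $(n,\delta)=(2,M/k)$ and $(2k,M/\sqrt k)$. We obtain $X$ in dimension $d=O(k^2\log m/M^2)$ with $|E_{ij}|\le M/k$ for all $i,j$. Moreover, for $|S|\le k$, the vector $y=E1_S$ satisfies

$$
\sum_{j\in U}y_j^2\le M^2\qquad\text{whenever }|U|\le k . \tag{5}
$$

For a correction $c=c(S)\in\mathbb R^m$, define $q_S=X^\top(1_S-c)$. Then

$$
Xq_S=1_S+(y-c)-Ec,\qquad\|Ec\|_\infty\le\frac Mk\|c\|_1 . \tag{6}
$$

For $0<\delta,\gamma<1/2$, there is a polynomial $\sigma$ of degree $O(\delta^{-1}\log(1/\gamma))$ with $|\sigma|\le1$ on $[-1,1]$ and $|\sigma(t)-\operatorname{sign}t|\le\gamma$ for $\delta\le|t|\le1$ (Gilyén et al., 2019, Lemma 25 of the arXiv version). Take $\delta=1/(32(M+1))$ and $\gamma=1/m$, and set

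$$
\chi(t)=1+\frac12\left[\sigma\Big(\frac{t-3/32}{M+1}\Big)-\sigma\Big(\frac{t+3/32}{M+1}\Big)\right].
$$

On $[-M,M]$ we have $0\le\chi\le2$. Within this interval, $\chi(t)\le1/m$ if $|t|\le1/16$, and $|\chi(t)-1|\le1/m$ if $|t|\ge1/8$.

Put $c_j=y_j\chi(y_j)$. Each $y_j$ is linear in $1_S$, so the encoder has order at most $C_1(M+1)\log m$ for a universal constant $C_1$.

Assume $M\le k^{1/3}/16$. By (5), $|y_j|\le M$ for all $j$, and so

$$
|y_j-c_j|\le\max\{1/8,\,M/m\}=1/8 .
$$

Also by (5), fewer than $k$ coordinates have $|y_j|>1/16$, and their absolute values sum to at most $16M^2$. Hence $\|c\|_1\le32M^2+1$, and

$$
\|Ec\|_\infty\le\frac{32M^3+M}{k}\le\frac1{128}+\frac1{16}<\frac18 .
$$

By (6), the encoder is calibrated.

If $r\ge2C_1\log m$, choose $M=\min\{k^{1/3}/16,\ r/(2C_1\log m)\}$. The order is then at most $r$, and the dimension is as claimed. Otherwise take $M=1/4$ and $c=0$. This gives a calibrated order-one encoder in dimension $O(k^2\log m)=O(k^2\log^3m/r^2)$. ∎

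### A.3 Proof of Proposition 5.3

Use (5) and (6) with $M=k^{1/(2p+1)}/5$. Writing $z=1_S$, set

$$
c_j=\tfrac15(1-2z_j)(5y_j)^{2p}.
$$

The encoder has order $2p+1$.

By (5), the $k$ coordinates of largest absolute value contribute at most $M^{2p}$ to $\sum_jy_j^{2p}$. Every other coordinate has $y_j^2\le M^2/k$, so together they contribute at most $mM^{2p}/k^p\le M^{2p}$. Therefore

$$
\|Ec\|_\infty\le\frac Mk\cdot\frac25(5M)^{2p}=\frac2{25}.
$$

For every real $t$, we have $|t|-\frac15(5t)^{2p}\le\frac15$. By (6), objects outside $S$ score at most $\frac15+\frac2{25}<\frac12$, and objects in $S$ score at least $1-\frac15-\frac2{25}>\frac12$. ∎
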